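# The oracle property of the nonnegative adaptive elastic-net for persistent covariates, with the exact signal threshold for Gaussian random walks

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We strengthen the oracle theorem of Li, Yang and Yang (2019) for the nonnegative adaptive elastic-net by changing its initial estimator. The model has $n$ observations, $p$ covariates, $q$ positive coefficients and Gaussian errors of variance $\sigma^2$. For fixed designs with $n\ge50q\log p$ and a positive one-sided restricted eigenvalue, we prove the oracle property, for suitably small penalties, under a signal condition expressed through Gaussian widths. The estimator requires only convex quadratic programs. For a class of serially dependent sub-Gaussian designs with separable covariance, the condition has the minimax order when $q\le p^\gamma$ for a fixed $\gamma<1$ and $n\ge Cq\log p$. For random walks this order is $\sigma\sqrt q\log p/n$, which improves on the restricted eigenvalue theory by the factor $\sqrt{q\log p}$. For independent Gaussian random walks, if also $q\to\infty$ and $q\log p=o(n)$, the exact threshold is $2\sigma\sqrt q\log(p/q)/n$. We attain this constant by exhaustive search with $q$ known.

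**KEYWORDS.** Nonnegative estimation; variable selection; adaptive elastic-net; oracle property; collinearity; unit root

## 1. Introduction

We study the linear model
$$y=X\beta^*+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),\tag{1}$$
where $X=(x_1,\dots,x_p)$, $p\ge3$, and $\beta^*$ is nonnegative. Let $S$ be the support of $\beta^*$, let $q=|S|\ge1$, and let $\beta_{\min}=\min_{j\in S}\beta_j^*$.

An estimator has the oracle property (Fan and Li 2001) if it selects $S$ consistently and is asymptotically normal as though $S$ were known. Zou and Zhang (2009) proved this for the adaptive elastic-net. Huang, Ma and Zhang (2008) treated the adaptive lasso for $p>n$, using marginal regression weights and a partial orthogonality condition. Slawski and Hein (2013) and Meinshausen (2013) analyzed sign-constrained least squares. Li, Yang and Yang (2019) introduced the nonnegative adaptive elastic-net with marginal weights. Their oracle theorem assumes partial orthogonality, a lower bound on the active marginal coefficients, and a well-conditioned active Gram matrix. For standardized columns it also requires $\beta_{\min}\gg\sqrt{q\log p/n}$.

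Weaker conditions are available for other procedures. Let $\kappa^2$ denote a restricted or sparse eigenvalue of $X^TX$. Multi-step convex methods (Zhang 2013; Fan et al. 2018) have the oracle property when
$$\beta_{\min}\gtrsim\frac{\sigma\sqrt{\log p}}{\kappa}\cdot\frac{\max_j\|x_j\|_2}{\kappa}.\tag{2}$$
Exhaustive search does not need the second factor (Zhang and Zhang 2012; Guo, Zhu and Fan 2020). That factor is large when the covariates are collinear. Kelner et al. (2024) give an efficient method for collinearity caused by latent variables, with independent rows and $n\gtrsim q^2\log p$.

Serial dependence is another source of collinearity. Li, Yang and Yang apply their method to stock prices, which are commonly modeled as random walks. Even independent random walks have sample correlations that do not vanish (Phillips 1986). For such designs Mei and Shi (2024) obtained a bound of the form $\kappa^2\gtrsim n^2/(q\log p)$, and an $\ell_2$ error of order $q^{3/2}/n$ for the lasso, up to logarithms. With their eigenvalue bound, (2) asks for a signal of order at least $\sigma q(\log p)^{3/2}/n$.

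This paper makes three contributions.

1. For fixed designs with $n\ge50q\log p$ and a positive one-sided restricted eigenvalue, we replace the second factor in (2) by a normalized Gaussian width. The new factor is never of larger order, and it can stay bounded while the old one diverges. The estimator uses neither $q$ nor $\sigma$.
2. We show that the new factor is bounded for the serially dependent designs of conditions (B1)–(B3) below, when $n\ge Cq\log p$. These include autoregressions with a common coefficient anywhere in $[0,1]$. A lower bound of the same order holds for independent Gaussian columns and $q\le p^\gamma$.
3. For independent Gaussian columns with a power-law temporal spectrum, such as random walks, we find the exact threshold when $q\to\infty$, $q\le p^\gamma$ and $q\log p=o(n)$. Here the initial estimator is an exhaustive search with $q$ known.

Sharp recovery results for independent rows are due to Scarlett and Cevher (2017), Reeves, Xu and Zadik (2019) and Ndaoud and Tsybakov (2020), among others. After a rotation, our Gaussian model becomes a regression with unequal noise levels. Chaabouni and Gamarnik (2026) give recovery conditions for data of mixed quality in this sense. To our knowledge, the exact threshold for integrated covariates is new, as is a polynomial-time method attaining its order.

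Section 2 defines the estimator, Section 3 states the theory, Section 4 discusses computation, and Section 5 concludes. The proofs are in the Appendix.

## 2. Methodology

Given a nonnegative initial estimator $\hat\beta^0$, put $\hat\omega_j=1/\hat\beta_j^0$. For $\lambda_1>0$ and $\lambda_2\ge0$, the nonnegative adaptive elastic-net is
$$\hat\beta=\Big(1+\frac{\lambda_2}{n}\Big)\underset{b\ge0}{\arg\min}\Big\{\|y-Xb\|_2^2+\lambda_2\|b\|_2^2+\lambda_1\sum_j\hat\omega_jb_j\Big\}.\tag{3}$$
An infinite weight forces $b_j=0$, and $\hat S$ denotes the support of $\hat\beta$. The columns need not be standardized.

Write $P_T$ for the projection onto the span of the columns indexed by $T$. Let $G=X_S^TX_S=nC_{11}$, and let $\nu^2$ be the smallest eigenvalue of $G$. The oracle estimator $o$ is defined by $o_S=G^{-1}X_S^Ty$ and $o_{S^c}=0$.

We construct $\hat\beta^0$ in two steps. Fix a positive integer $N$ and put $R_t=2^{N+1-t/2}$.

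**Step 1.** For each integer $1\le s\le\min\{p,n/(50\log p)\}$, start from $T_0=\emptyset$. For $t=0,\dots,4N+4$, compute
$$b^t\in\arg\min\Big\{\|y-Xb\|_2^2:\ b\ge0,\ \sum_{j\notin T_t}b_j\le R_t\Big\},\tag{4}$$
and let $T_{t+1}$ index the $s$ largest entries of $b^t$. Ties are broken arbitrarily.

**Step 2.** Let $\mathrm{RSS}_+(T)$ be the residual sum of squares of nonnegative least squares on $T$. Among all sets produced in Step 1, choose one that minimizes
$$Q(T)=n\log\mathrm{RSS}_+(T)+50|T|\log p.$$
Let $\hat\beta^0$ be the nonnegative least squares fit on that set.

Leaving the largest coordinates unpenalized is an idea from iterative support detection (Wang and Yin 2010) and multi-stage convex relaxation (Zhang 2013). The criterion $Q$ is of extended BIC type (Chen and Chen 2008). The usual analysis takes a penalty level above $\|X^T\varepsilon\|_\infty$, which produces the column norm in (2). The shrinking budget in (4) avoids that choice.

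**Definition 1.** For $k=1,\dots,q$, let
$$\mathcal C_k=\{\delta\ne0:\ \delta_{S^c}\ge0,\ \|\delta_{S^c}\|_1\le3\sqrt k\,\|\delta\|_2\},\qquad \kappa_k=\inf_{\delta\in\mathcal C_k}\frac{\|X\delta\|_2}{\|\delta\|_2}.$$
Thus $\nu\ge\kappa_1\ge\dots\ge\kappa_q$.

**Definition 2.** When $\kappa_q>0$, let $\xi\sim N(0,I_n)$ and put
$$g_k=E\sup_{\delta\in\mathcal C_k}\frac{\langle(I-P_S)\xi,X\delta\rangle}{\|X\delta\|_2},\qquad \Gamma=\frac{40\sqrt{\log p}}{\kappa_q}+8\max_{k\le q}\frac{g_k}{\sqrt k\,\kappa_k}.$$

The quantity $g_k$ is a Gaussian width of the kind used by Chandrasekaran et al. (2012), taken here in the space of fitted values. It can be bounded as follows.

**Theorem 1.** *Suppose $\kappa_q>0$. For a subspace $V\subset\mathbb R^n$, let $w(V)$ be the largest distance from a column of $X$ to $V+\operatorname{span}(X_S)$. Then, for every $V$ and every $k\le q$,*
$$g_k\le\sqrt{\dim V}+3\sqrt{2k\log p}\;\frac{w(V)}{\kappa_k}.$$

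**Remark 1.** The choice $V=\{0\}$ gives
$$\Gamma\le74\max_j\|x_j\|_2\sqrt{\log p}\,/\kappa_q^2.\tag{5}$$
If for each $k$ some $V$ of dimension $O(k\log p)$ has $w(V)=O(\kappa_k)$, then $\Gamma=O(\sqrt{\log p}/\kappa_q)$. The estimator does not need to know $V$. Dalalyan, Hebiri and Lederer (2017) split off a subspace in this way to bound the prediction error of the lasso.

## 3. Statistical theory

### 3.1. Fixed designs

We use two conditions.

**(A1)** $n\ge50q\log p$ and $2^{-N}\le\beta_{\min}\le\|\beta^*\|_1\le2^N$.

**(A2)** $\kappa_q>0$ and $\beta_{\min}\ge\sigma\Gamma$.

Increasing $N$ costs only computing time. The size of the penalties in (3) is measured by
$$\Delta_n=\frac{\lambda_1\big(\sum_{j\in S}\beta_j^{*-2}\big)^{1/2}+\lambda_2\|\beta^*\|_2}{\sigma\nu}+\frac{\lambda_2\|X\beta^*\|_2}{\sigma n}.$$

**Theorem 2.** *Under (A1) and (A2), there is an event of probability at least $1-4/p$ on which $\hat\beta^0=o$, and on which $\hat S=S$ for all $(\lambda_1,\lambda_2)$ with $\Delta_n\le1$.*

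**Remark 2.** The cone $\mathcal C_q$ lies in $\{\|\delta\|_1\le4\sqrt q\|\delta\|_2\}$, the cone of the strong restricted eigenvalue condition of Bellec, Lecué and Tsybakov (2018). Under that condition, (5) recovers (2). For well-conditioned standardized designs, $\beta_{\min}\ge C\sigma\sqrt{\log p/n}$ therefore suffices.

The sign constraint makes our eigenvalue condition strictly weaker. For example, duplicating an inactive column does not decrease $\kappa_q$, whereas it makes the strong restricted eigenvalue zero.

**Theorem 3.** *Assume (A1) and (A2), and let*
$$W_n=\sqrt n\,\frac{I+(\lambda_2/n)C_{11}^{-1}}{1+\lambda_2/n}\,C_{11}^{1/2}(\hat\beta_S-\beta_S^*).$$
*On the event of Theorem 2, $\|W_n-G^{-1/2}X_S^T\varepsilon\|_2\le\sigma\Delta_n$ whenever $\Delta_n\le1$. If $p\to\infty$ and $\Delta_n\to0$ in probability, then $\alpha^TW_n/\sigma\to_dN(0,1)$ for every sequence of unit vectors $\alpha\in\mathbb R^q$.*

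**Remark 3.** The statistic $W_n$ is the one in Theorem 3 of Li, Yang and Yang (2019). For well-conditioned $C_{11}$, our requirement on $\lambda_2$ is their condition $\lambda_2\|\beta^*\|_2/\sqrt n\to0$.

A condition such as ours on $\lambda_1$ is needed. Take orthogonal standardized columns, unit coefficients and $\lambda_2=0$. The active weights tend to one, and each coordinate of $W_n$ is shifted by about $\lambda_1/(2\sqrt n)$. This shift diverges for the choice $\lambda_1\propto n^{(1+c_4)/2}$, $c_4>0$, made in that paper.

### 3.2. Serially dependent covariates

Now let $X$ be independent of $\varepsilon$ and of the form
$$X=F+AZ\Sigma^{1/2}.\tag{6}$$
The $n\times n$ matrix $A$ describes dependence over time, $\Sigma$ describes dependence between covariates, and $F$ contains levels and trends. All three are deterministic and unknown. Let $\mu_1\ge\dots\ge\mu_n>0$ be the eigenvalues of $AA^T$, and put $\tau_r=\sum_{i\ge r}\mu_i$.

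**(B1)** The entries of the $n\times p$ matrix $Z$ are independent, with mean zero, variance one and sub-Gaussian norm at most $\psi$. The rank of $F$ is at most $\log p$.

**(B2)** $\Sigma$ is positive semidefinite, $\Sigma_{jj}\le1$ for all $j$, and $\delta^T\Sigma\delta\ge\phi\|\delta\|_2^2$ on $\mathcal C_q$ for some $\phi>0$.

**(B3)** $\tau_r\le D\tau_{2r}$ for $1\le r\le n/4$.

**Theorem 4.** *Assume (B1)–(B3) and let $m=\lceil q\log p\rceil$.*

*(a) There is a constant $C=C(\psi,\phi,D)$ such that, if $n\ge Cq\log p$ and*
$$\beta_{\min}\ge C\sigma\sqrt{\log p/\tau_m},\tag{7}$$
*then (A2) holds with probability at least $1-C/p$. Hence, with $N$ as in (A1), $\hat\beta$ has the oracle property when $p\to\infty$ and $\Delta_n\to0$ in probability.*

*(b) Let $Z$ be Gaussian, $\Sigma=I$ and $F=0$. Suppose that $p\to\infty$, $m\le n/4$ and $q\le p^\gamma$ for a fixed $\gamma<1$. There is $c=c(D,\gamma)>0$ with the following property. If $S$ is uniform among the sets of size $q$ and all active coefficients equal $c\sigma\sqrt{\log p/\tau_m}$, then every procedure recovers $S$ with probability tending to zero.*

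**Remark 4.** For random walks, $(AA^T)_{st}=\min(s,t)$ and
$$\mu_i=\Big\{4\sin^2\frac{(2i-1)\pi}{4n+2}\Big\}^{-1}.\tag{8}$$
Consider an autoregression with coefficient $\varrho\in[0,1]$, started at zero. Its precision matrix is $\varrho$ times that of the random walk, plus $(1-\varrho)^2I+\varrho(1-\varrho)e_ne_n^T$. Interlacing gives $\mu_i\asymp(1-\varrho+i/n)^{-2}$, and so $\tau_r\asymp n/(1-\varrho+r/n)$ for $r\le n/2$.

Thus (B3) holds uniformly in $\varrho$, and the optimal signal has order
$$\sigma\sqrt{\frac{\log p}{n}\Big(1-\varrho+\frac{q\log p}{n}\Big)}.$$
At $\varrho=1$ this is $\sigma\sqrt q\log p/n$. It is smaller by the factor $\sqrt{q\log p}$ than the requirement derived from (2) in Section 1.

For the exact constant we assume a power law.

**(B4)** For a fixed $d>1/2$ and some $c_n>0$, the ratios $\mu_i/(c_ni^{-2d})$, $i\le n$, are uniformly bounded above and away from zero. They tend to one whenever $i\to\infty$ and $i/n\to0$.

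**Theorem 5.** *Let $Z$ be standard Gaussian, $\Sigma=I$ and $F=0$, and assume (B4). Suppose that $q\to\infty$, $q\le p^\gamma$ for a fixed $\gamma<1$, and $q\log p=o(n)$. Fix $\epsilon\in(0,1)$ and put*
$$\theta_n=\frac{\sigma}{\sqrt{qc_n}}\Big\{\frac2\pi\sin\Big(\frac{\pi}{2d}\Big)\,q\log\frac pq\Big\}^{d}.$$

*(a) Suppose $\beta_{\min}\ge(1+\epsilon)\theta_n$. In place of Steps 1 and 2, let $\hat\beta^0$ minimize $\|y-Xb\|_2$ over nonnegative $b$ with at most $q$ nonzero entries. If $\Delta_n\to0$ in probability, then $P(\hat S=S)\to1$ and $\alpha^TW_n/\sigma\to_dN(0,1)$ for every sequence of unit vectors $\alpha$.*

*(b) If $S$ is uniform among the sets of size $q$ and all active coefficients equal $(1-\epsilon)\theta_n$, then every procedure recovers $S$ with probability tending to zero.*

**Remark 5.** By (8), random walks satisfy (B4) with $d=1$ and $c_n=n^2/\pi^2$. Their threshold is
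$$\theta_n=\frac{2\sigma\sqrt q\,\log(p/q)}{n}.$$
When $q\ge\log p$, inequality (A.7) below shows that the oracle's standard errors are $O_P(\sigma\sqrt q/n)$. Selection therefore needs coefficients of at least order $\log p$ standard errors. For orthogonal designs, order $\sqrt{\log p}$ is enough.

## 4. Estimation algorithm

Problem (4) is the constrained form of a nonnegative adaptive lasso with weights zero and one. It is a convex quadratic program, as is each fit in Step 2. The initial estimator of Section 2 requires at most $2n(4N+5)$ such programs, so its cost is polynomial in $n$, $p$ and $N$.

Problem (3) involves only the support of $\hat\beta^0$. It can be solved by the multiplicative updates of Sha et al. (2007), as in Li, Yang and Yang (2019). On the event of Theorem 2, when $\Delta_n\le1$, it has the closed form given by (A.4).

## 5. Concluding remarks

With a suitable initial estimator, the nonnegative adaptive elastic-net keeps the oracle property for the persistent covariates of Section 3.2, at a signal strength of optimal order. The selection is already made by the initial estimator, and (3) preserves it.

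The results have three limitations. Our eigenvalue condition and partial orthogonality do not imply each other, since the latter places no restriction on the inactive block. The errors are assumed Gaussian and independent of the design. Finally, we do not know whether the constant in Theorem 5 can be attained in polynomial time.

## Appendix: Proofs of theorems

We use three published inequalities.

**(T1)** (Laurent and Massart 2000.) Each of the events $\chi_k^2\ge k+2\sqrt{kx}+2x$ and $\chi_k^2\le k-2\sqrt{kx}$ has probability at most $e^{-x}$. In particular, $P(\chi_k^2>8k\log p)\le p^{-2k}$.

**(T2)** (Gaussian concentration.) A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$.

**(T3)** (Jeong et al. 2022, Theorem 1.1.) Let $Z$ have entries as in (B1), let $B$ be a fixed matrix, and let $\mathcal T$ be a subset of the unit ball. Put $\mathsf w(\mathcal T)=E\sup_{t\in\mathcal T}\langle\xi,t\rangle$ for a standard Gaussian vector $\xi$. With probability at least $1-3e^{-u^2}$,
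$$\sup_{t\in\mathcal T}\big|\,\|BZt\|_2-\|B\|_F\|t\|_2\big|\le C_\psi\|B\|_{\rm op}\{\mathsf w(\mathcal T)+u\}.$$
We always take $u^2=2\log p$.

Unmarked norms below are Euclidean.

**Proof of Theorem 1.** Let $P$ project onto $V+\operatorname{span}(X_S)$. For $\delta\in\mathcal C_k$,
$$\langle(I-P_S)\xi,X\delta\rangle=\langle(P-P_S)\xi,X\delta\rangle+\sum_{j\notin S}\delta_j\langle\xi,(I-P)x_j\rangle.$$
Since $\delta_{S^c}\ge0$ and $\|\delta_{S^c}\|_1\le3\sqrt k\|X\delta\|/\kappa_k$, the right side is at most
$$\|X\delta\|\Big\{\|(P-P_S)\xi\|+\frac{3\sqrt k}{\kappa_k}\max_{j\le p}\langle\xi,(I-P)x_j\rangle\Big\}.$$
The maximum is nonnegative because its terms with $j\in S$ vanish. Its mean is at most $w(V)\sqrt{2\log p}$. Also $E\|(P-P_S)\xi\|\le\sqrt{\dim V}$. ∎

**Proof of Theorem 2.** Put $e=(I-P_S)\varepsilon=y-Xo$ and $h=\beta_{\min}/2$.

*The event.* Let $\mathcal E$ be the event on which the following hold:
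$$\langle e,X\delta\rangle\le\sigma\big(g_k+2\sqrt{\log p}\big)\|X\delta\|\quad\text{for all }k\le q,\ \delta\in\mathcal C_k;\tag{A.1}$$
$$\|(P_{S\cup T}-P_S)\varepsilon\|^2\le8\sigma^2|T\setminus S|\log p\quad\text{for all }T;\tag{A.2}$$
$$\max_{j\in S}|o_j-\beta_j^*|\le\frac{2\sigma\sqrt{\log p}}{\kappa_1},\qquad\frac{n\sigma^2}{2}\le\|e\|^2\le2n\sigma^2.\tag{A.3}$$
By (T2), (A.1) fails with probability at most $qp^{-2}$. The same bound applies to the first part of (A.3), since $\operatorname{Var}(o_j)\le\sigma^2/\kappa_1^2$. By (T1), (A.2) fails with probability at most $\sum_{k\ge1}\binom pkp^{-2k}\le e^{1/p}-1$. The second part of (A.3) fails with probability at most $2e^{-n/20}\le2p^{-5/2}$.

Hence $P(\mathcal E)\ge1-4/p$. On $\mathcal E$, condition (A2) gives $|o_j-\beta_j^*|\le h$, and so $o_j\ge h$ for $j\in S$.

*Step 1 produces $S$.* Consider the run with $s=q$. We show that the inequality
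$$\sum_{j\notin T_t}o_j\le R_t$$
holds up to and including the first $t$ with $R_t<h$. It holds at $t=0$, because $\|o\|_1\le\frac32\|\beta^*\|_1\le R_0$.

Suppose it holds at some $t$ with $R=R_t\ge h$. Put $\delta=b^t-o$ and $k=\min\{q,\lceil R/h\rceil\}$, so that $hk\le2R$. The vector $o$ is feasible in (4). First-order optimality of $b^t$ therefore gives
$$\|X\delta\|^2\le\langle e,X\delta\rangle.$$
Moreover $|T_t\setminus S|\le|S\setminus T_t|\le k$. Thus $\delta_{S^c}\ge0$ and $\|\delta_{S^c}\|_1\le R+\sqrt k\|\delta\|$.

If $\|\delta\|>R/(2\sqrt k)$, then $\delta\in\mathcal C_k$. In that case (A.1) and (A2) give
$$\|\delta\|\le\frac{\sigma(g_k+2\sqrt{\log p})}{\kappa_k}\le\frac{h\sqrt k}{4}\le\frac{R}{2\sqrt k},$$
a contradiction. Hence $\|\delta\|\le R/(2\sqrt k)$.

Let $J=S\setminus T_{t+1}$, and pair each $j\in J$ with a distinct $l\in T_{t+1}\setminus S$. Since $b_j^t\le b_l^t=\delta_l$, we have $o_j\le|\delta_j|+\delta_l$. It follows that
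$$\sum_{j\in J}o_j^2\le2\|\delta\|^2\le\frac{R^2}{2k}.$$
If $k=q$, the Cauchy–Schwarz inequality gives $\sum_Jo_j\le R/\sqrt2$. Otherwise $k\ge R/h$, and $\sum_Jo_j\le h^{-1}\sum_Jo_j^2\le R/2$. In both cases $\sum_Jo_j\le R_{t+1}$, which completes the induction.

By (A1), $R_{4N+5}<h$. At the first $t$ with $R_t<h$, no active index can lie outside $T_t$. Hence $T_t=S$.

*Step 2 chooses $S$.* Since $o\ge0$, we have $\mathrm{RSS}_+(S)=\|e\|^2$. Let $T\ne S$ be a candidate, with $k_1=|S\setminus T|$ and $k_2=|T\setminus S|$. Let $b$ be its nonnegative least squares fit and put $\delta=b-o$. By (A.2),
$$\mathrm{RSS}_+(T)-\|e\|^2\ge\|X\delta\|^2-2\sigma\sqrt{8k_2\log p}\,\|X\delta\|\ge-8\sigma^2k_2\log p.$$

Suppose first that $k_2\ge2k_1$, so that $k_2\ge1$. We have $16k_2\log p/n\le0.32$, and $\log(1-x)\ge-1.25x$ on $[0,0.32]$. Therefore
$$Q(T)-Q(S)\ge-20k_2\log p+50(k_2-k_1)\log p>0.$$

Suppose next that $k_2<2k_1$. Then $\delta\in\mathcal C_q$ and $\|\delta\|\ge h\sqrt{k_1}$. Condition (A2) gives $\|X\delta\|\ge20\sigma\sqrt{k_1\log p}$, and hence
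$$\mathrm{RSS}_+(T)-\|e\|^2\ge240\sigma^2k_1\log p.$$
With $x=50k_1\log p/n\in(0,1]$, we obtain $Q(T)-Q(S)\ge n\{\log(1+2.4x)-x\}>0$. Thus $\hat\beta^0=o$.

*The final fit.* This part uses only the facts $\hat\beta^0=o$, $\max_{j\in S}|o_j-\beta_j^*|\le h$, $\nu\beta_{\min}\ge4\sigma$ and $\Delta_n\le1$. The weights exclude $S^c$. Without the sign constraint, the objective in (3) is minimized on $S$ by
$$\tilde\beta_S=(G+\lambda_2I)^{-1}\big(X_S^Ty-\tfrac12\lambda_1\hat\omega_S\big)=o_S-(G+\lambda_2I)^{-1}\big(\lambda_2o_S+\tfrac12\lambda_1\hat\omega_S\big).\tag{A.4}$$
Since $o_j\le\frac32\beta_j^*$ and $\hat\omega_j\le2/\beta_j^*$,
$$\|\tilde\beta_S-o_S\|\le\frac{3\sigma\Delta_n}{2\nu}<h.$$
All entries of $\tilde\beta_S$ are therefore positive. By strict convexity it is also the constrained minimizer, and $\hat S=S$. ∎

**Proof of Theorem 3.** Substituting $\hat\beta_S=(1+\lambda_2/n)\tilde\beta_S$ and (A.4) gives
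$$W_n=G^{-1/2}X_S^T\varepsilon-\frac{\lambda_1}{2}G^{-1/2}\hat\omega_S+\frac{\lambda_2}{1+\lambda_2/n}\big(n^{-1}G^{1/2}-G^{-1/2}\big)\beta_S^*.$$
The last two terms have total norm at most $\sigma\Delta_n$. The first term is exactly $N(0,\sigma^2I_q)$. Slutsky's theorem completes the proof. ∎

**Proof of Theorem 4.** For $r\le s\le n/4$, condition (B3) gives
$$\mu_r\le\frac{2D\tau_r}{r},\qquad\tau_r\le D\,(s/r)^{\log_2D}\,\tau_s.\tag{A.5}$$
The first bound follows from $r\mu_r/2\le\tau_{\lceil r/2\rceil}\le D\tau_r$, and the second from iterating (B3).

*Part (a).* Constants depend only on $\psi$, $\phi$ and $D$. Write the singular value decomposition as $A=\sum_i\sqrt{\mu_i}\,u_iv_i^T$, and let $A_r$ be the sum over $i\ge r$. For a large constant $C_0$, put
$$r_k=\lceil C_0(q+k\log p)\rceil.\tag{A.6}$$
The sample size condition ensures that $r_q\le n/4$. We apply (T3) $O(q)$ times, so the total failure probability is at most $C/p$.

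We first bound $\kappa_k$. Let $r=r_k$, and let $\Pi$ project onto the orthogonal complement of $\operatorname{span}(F,u_1,\dots,u_{r-1})$. For $C_0$ large, $B=\Pi A$ satisfies
$$\|B\|_{\rm op}^2\le\mu_r,\qquad\|B\|_F^2\ge\tau_r-\mu_r\log p\ge\tau_r/2.$$
By (B2), the set $\mathcal T=\{\Sigma^{1/2}\delta/\|\Sigma^{1/2}\delta\|:\delta\in\mathcal C_k\}$ has width at most
$$\phi^{-1/2}\big\{E\|(\Sigma^{1/2}\xi)_S\|+3\sqrt k\,E\|\Sigma^{1/2}\xi\|_\infty\big\}\le C\sqrt{q+k\log p}.$$
For $C_0$ large, (T3) and (A.5) give $\|BZt\|\ge\sqrt{\tau_r}/2$ on $\mathcal T$. Since $\|X\delta\|\ge\|BZ\Sigma^{1/2}\delta\|$,
$$\kappa_k^2\ge\phi\,\tau_{r_k}/4.\tag{A.7}$$

Next we find a subspace $V$ with
$$\dim V\le2k\log p,\qquad w(V)^2\le C\tau_{r_k}.\tag{A.8}$$
Let $t_j$ be the $j$th column of $\Sigma^{1/2}$. The set $\{t_1,\dots,t_p\}$ lies in the unit ball and has width at most $\sqrt{2\log p}$. Now put $r=\lceil k\log p\rceil$, and let $C_1$ be a large constant.

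If $q\le C_1r$, take $V=\operatorname{span}(F,u_1,\dots,u_{r-1})$. By (T3),
$$w(V)\le\max_j\|A_rZt_j\|\le\sqrt{\tau_r}+C\sqrt{\mu_r\log p}.$$
Here $r_k\le Cr$, so (A.5) gives (A.8).

If $q>C_1r$, take $V=\operatorname{span}(F)$. In this case the active columns absorb the leading directions of $A$, as in randomized low-rank approximation (Halko, Martinsson and Tropp 2011). Let $l=\lceil q/C_1\rceil\ge\log p$ and $H=(v_1,\dots,v_l)^T$. Let the $q$ columns of $O$ be an orthonormal basis of $\operatorname{span}\{t_j:j\in S\}$.

Apply (T3) to $Z^T$, with $B=O^T$, on the unit sphere of $\operatorname{span}(v_1,\dots,v_l)$. For $C_1$ large, the $l\times q$ matrix $HZO$ has smallest singular value at least $\sqrt q-C\sqrt l\ge\sqrt q/2$. A further application gives $\max_j\|HZt_j\|\le C\sqrt l$.

Hence for each $j$ there is a vector $a_j$ with $\|a_j\|\le C$ and $HZ(t_j-Oa_j)=0$. The vector $AZOa_j$ lies in $V+\operatorname{span}(X_S)$. Applying (T3) on $\{t_j\}$ and on the unit ball of the range of $O$, we obtain
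$$w(V)\le\max_j\|A_{l+1}Z(t_j-Oa_j)\|\le C\big(\sqrt{\tau_{l+1}}+\sqrt{q\mu_{l+1}}\big).$$
Here $q\le r_k\le Cl$, so (A.5) again gives (A.8).

Theorem 1, (A.7) and (A.8) yield $g_k\le C\sqrt{k\log p}$ for all $k\le q$. Therefore
$$\Gamma\le C\sqrt{\log p/\tau_{r_q}}\le C\sqrt{\log p/\tau_m}.$$
Theorems 2 and 3 now apply conditionally on $X$.

*Part (b).* Take $\sigma=1$ and rotate the observations so that $K=AA^T$ is diagonal. Define
$$\mathcal I(v)=\tfrac12\sum_i\log(1+v\mu_i),\qquad M=\binom pq.$$
Let all active coefficients equal $\theta$ and put $v=q\theta^2$. We claim that, for fixed $\zeta\in(0,1)$,
$$\mathcal I(v)\le(1-\zeta)\log M\quad\Longrightarrow\quad P(\text{recovery})\le\frac{8}{\zeta^2\log M}+M^{-\zeta/2}.\tag{A.9}$$

Let $P_0$ be the law under which $y\sim N(0,I+vK)$ independently of $X$. Under support $S$, the log likelihood ratio against $P_0$ is
$$\mathcal I(v)+\tfrac12\sum_i\Big(\frac{y_i^2}{1+v\mu_i}-\varepsilon_i^2\Big).$$
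It has mean $\mathcal I(v)$ and variance $\sum_iv\mu_i/(1+v\mu_i)\le2\mathcal I(v)$. By Chebyshev's inequality, it exceeds $(1-\zeta/2)\log M$ with probability at most $8/(\zeta^2\log M)$. The probability that it stays below this level and the procedure selects $S$ is at most $M^{1-\zeta/2}P_0(\text{select }S)$. Averaging over $S$ proves (A.9).

For $\theta=c\sqrt{\log p/\tau_m}$ we have $v\le c^2m/\tau_m$. Splitting the sum at $m$ and using (A.5),
$$\frac{2\mathcal I(v)}{m}\le c^2+\int_0^1\log\big(1+2D^2c^2t^{-1-\log_2D}\big)\,dt.$$
The right side tends to zero with $c$. Since $\log M\ge(1-\gamma)q\log p$, (A.9) applies with $\zeta=1/2$ when $c$ is small. ∎

**Proof of Theorem 5.** Again take $\sigma=1$ and $K$ diagonal. Put $L=q\log(p/q)$ and $v_*=q\theta_n^2$. Then $L\asymp q\log p$ and $q=o(L)$. By (B4),
$$\mu_i\asymp v_*^{-1}(L/i)^{2d},\qquad\tau_r\asymp(L/v_*)(L/r)^{2d-1}\quad(r\le n/2).\tag{A.10}$$
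In particular, (B3) holds.

For $\eta\ge0$, let $\mathcal I_\eta(v)=\frac12\sum_{i>\eta L}\log(1+v\mu_i)$, and put $b_d=(2/\pi)\sin\{\pi/(2d)\}$. For fixed $x>0$, dominated convergence gives
$$\frac{\mathcal I_\eta(xv_*)}{L}\to\frac12\int_\eta^\infty\log\{1+x(b_d/t)^{2d}\}\,dt.\tag{A.11}$$
At $\eta=0$ the limit equals $x^{1/(2d)}$, because $\int_0^\infty\log(1+t^{-2d})\,dt=\pi/\sin\{\pi/(2d)\}$. Part (b) follows from (A.9), since $\log M\ge L$.

For part (a), we first exclude supports that miss few active variables, and then those that miss many.

*Few missed variables.* By (A.7) and (A.10), with probability tending to one,
$$\kappa_k^2\theta_n^2\ge c\log p\,\Big(\frac{L}{q+k\log p}\Big)^{2d-1}\quad\text{for all }k\le q.\tag{A.12}$$
Work on this event and on $\mathcal E$, whose probability bound did not use the signal condition. Since $q\to\infty$, (A.12) gives $\kappa_1\theta_n/\sqrt{\log p}\to\infty$. By (A.3), for large $n$ we have $\max_{j\in S}|o_j-\beta_j^*|\le\theta_n/2$ and $\nu\beta_{\min}\ge4$. In view of (A.4) and the proof of Theorem 3, it remains to show that $\hat\beta^0$ has support $S$.

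Suppose that $\hat\beta^0$ misses exactly the set $J\subset S$, of size $k\ge1$. It then uses at most $k$ inactive variables, so $\delta=\hat\beta^0-o\in\mathcal C_k$. Comparison with the feasible vector $o$ gives $\|X\delta\|^2\le2\langle e,X\delta\rangle$. By (A.2),
$$k\theta_n^2/4\le\|\delta\|^2\le32k\log p/\kappa_k^2.$$
Together with (A.12), this gives constants $c_0,C>0$ such that, for large $n$,
$$k\ge c_0q,\qquad\|\hat\beta^0-\beta^*\|^2\le Cv_*.\tag{A.13}$$

*Reduction to a net.* Fix $\eta\in(0,1)$. Let $X'$ and $\varepsilon'$ consist of the rows $i>\eta L$, and put
$$f(\delta)=\|\varepsilon'-X'\delta\|^2-\|\varepsilon'\|^2.$$
By (T1), (T3) and (A.10), the following hold with probability tending to one:

- $\sum_{i\le\eta L}\varepsilon_i^2\le2\eta L$;
- the projection of $\varepsilon'$ onto any $2q$ columns of $X'$ has squared norm at most $16q\log p$;
- $\|X'w\|\le C_\eta\sqrt{L/v_*}\,\|w\|$ for every $q$-sparse $w$.

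Let $\hat\delta=\hat\beta^0-\beta^*$. Since $\beta^*$ is feasible, the first property gives $f(\hat\delta)\le2\eta L$. The second then gives $\|X'\hat\delta\|\le C\sqrt L$, with $C$ independent of $\eta$.

Choose $U\subset S^c$ of size $k$ that contains the inactive support of $\hat\beta^0$, and put $T=(S\setminus J)\cup U$. The vector $\hat\delta$ equals $-\beta_J^*$ on $J$. By (A.13), its restriction to $T$ lies in a ball of radius $C\sqrt{v_*}$ in $\mathbb R^q$.

Take a fixed net $\mathcal N$ of this ball, with mesh $\eta\sqrt{v_*}/C_\eta$ and $\log|\mathcal N|=O(q)$. Replacing $\hat\delta_T$ by the nearest $w\in\mathcal N$ changes $X'\hat\delta$ by at most $\eta\sqrt L$ in norm. By the second property, it changes $f$ by at most $C\eta L$. Hence, for some $J$, $U$ and $w\in\mathcal N$,
$$\|z-X'_Tw\|^2-\|\varepsilon'\|^2\le2C_2\eta L,\qquad z=\varepsilon'+X'_J\beta_J^*,\tag{A.14}$$
where $C_2$ does not depend on $\eta$.

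*Many missed variables.* Fix $J$ and $w$. Put $a_i=\|\beta_J^*\|^2\mu_i$ and $s_i=\|w\|^2\mu_i$. For each $U$, the vector $X'_Tw$ has independent $N(0,s_i)$ entries and is independent of $(z,\varepsilon')$. By Markov's inequality, the conditional probability of (A.14) given $(z,\varepsilon')$ is at most $\exp(C_2\eta L-\Lambda)$, where
$$\Lambda=\frac12\sum_{i>\eta L}\Big\{\log(1+s_i)+\frac{z_i^2}{1+s_i}-\varepsilon_i^2\Big\}.$$

Following Gallager (1965), we take the union over $U$ conditionally and then use $\min(1,x)\le x^\eta$. A two-dimensional Gaussian integral in each coordinate gives
$$Ee^{-\eta\Lambda}=\prod_{i>\eta L}(1+s_i)^{-\eta/2}\Big\{1-\eta+\eta\,\frac{1+(1-\eta)a_i}{1+s_i}\Big\}^{-1/2}\le\prod_{i>\eta L}\{1+(1-\eta)a_i\}^{-\eta/2}.$$
The last step is the inequality $1-\eta+\eta x\ge x^\eta$.

We have $\log\binom pk\le(k/q)L+q$ and $\|\beta_J^*\|^2\ge(k/q)(1+\epsilon)^2v_*$. The function $\mathcal I_\eta$ is increasing and concave, and it vanishes at zero. The probability that (A.14) holds for some $U$ is therefore at most
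$$\exp\Big[\eta\Big\{q+C_2\eta L-\frac kq\Big(\mathcal I_\eta\big((1-\eta)(1+\epsilon)^2v_*\big)-L\Big)\Big\}\Big].$$

Let $\zeta=\{(1+\epsilon)^{1/d}-1\}/2$. By (A.11), we can fix $\eta$ so small that $C_2\eta\le c_0\zeta/2$ and, for large $n$,
$$\mathcal I_\eta\big((1-\eta)(1+\epsilon)^2v_*\big)\ge(1+\zeta)L.$$
For $k\ge c_0q$, the probability is then at most $\exp\{\eta(q-c_0\zeta L/2)\}$. There are $e^{O(q)}$ choices of $J$ and $w$, and $q=o(L)$. The total probability tends to zero, so $P(\hat\beta^0=o)\to1$. ∎
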